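# Learning Complex Skills Without Random Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of skill emergence of Arora and Goyal assumes that each piece of text combines $k$ independently drawn skills, and that training obeys a scaling law. We ask what an efficient learner can do with neither assumption. There are $n$ skills, $k$ is fixed, and each of $D$ training examples is a tuple of skills together with the answer to a binary cloze question. The examples are i.i.d. from an arbitrary distribution. The benchmark is the best model of bounded norm built from features of $r<k$ skills at a time.

(a) A polynomial-time learner comes within $O(\sqrt{n^{k-\gamma}/D})$ of the benchmark's cross-entropy, where $\gamma>0$ for every $r<k$. For pairwise features and $k$ divisible by $5$, the exponent $k-\gamma$ is $4k/5$.

(b) The exponent $4k/5$ cannot be lowered by sum-of-squares relaxations or by low-degree learners. The proof rests on a new isoperimetric inequality for families of tuples.

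(c) If skills are mixed uniformly and independently, the exponent for pairwise features falls to at most $(3k+2)/4$.

## 1 Introduction

Language models appear to handle combinations of skills that are absent from their training data. Arora and Goyal [1] proposed an explanation. They model a text-piece as the output of an unknown process applied to a random tuple of skills, and argue that falling loss must then spread competence over most tuples. Three questions remain.

1. *Where does the falling loss come from?* A corpus that contains few of the possible tuples yields small test loss only if the learner already generalizes across tuples. Assuming a scaling law assumes this.
2. *What does it cost in computation?* A language can have few parameters and still be hard to learn from few examples.
3. *What if skills are not mixed at random?* In real text, topic and genre decide which skills occur together.

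### 1.1 Our contributions

We keep the skill tuples of [1], and we assume nothing about the process that turns a tuple into a question and its answer. We drop independence, and we prove the scaling law for an explicit learner.

For pairwise features, the table gives the exponent of $n$ in the required corpus size. The lower bounds hold up to an arbitrarily small loss in the exponent.

| Distribution of tuples | Suffices with unlimited computation | Suffices in polynomial time | Needed by low-degree learners |
|---|---|---|---|
| Uniform | $2$ | $(3k+2)/4$ | $3k/4$ |
| Arbitrary | $2$ | $\lceil 4k/5\rceil$ | $4k/5$ |

The second row is the main result (Theorems 6 and 9). Its lower bound also holds for the sum-of-squares hierarchy, whose constant levels give the upper bound. The threshold for that hierarchy is therefore exact when $5\mid k$. We do not prove lower bounds against all polynomial-time algorithms.

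**Poverty of the stimulus.** For every $r<k$ and every distribution, a corpus containing a polynomially small fraction of the $n^k$ tuples lets an efficient learner approach the benchmark.

**The price of correlation.** For features of single skills, random and adversarial tuples lead to the same exponent $k/2$ [2, 3]. For pairwise features, the two rows of the table separate once $k\ge 11$.

**Paper organization.** Section 2 reviews earlier work, Section 3 motivates the number $4/5$, and Section 4 sets up the framework. Section 5 treats uniform mixing and Section 6 treats general measures. The appendices prove a matrix lemma and the isoperimetric inequality.

## 2 Preliminaries

**Compositional generalization.** Existing guarantees use a known composition rule [4], a bilinear model [5], or a fixed kernel [6]. Higher-arity learning theory [7, 8] allows features of sub-tuples, but it works with product measures and does not address running time.

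**Features of single skills.** The case $r=1$ is matrix and tensor completion. Srebro and Shraibman [9] gave distribution-free bounds for matrices. Barak and Moitra [2] bounded the Rademacher complexity of a sum-of-squares relaxation by refuting random parity equations, and Section 6 follows their strategy. Guruswami, Kothari and Manohar [3], building on work of Abascal, Guruswami and Kothari, showed that about $n^{k/2}$ equations suffice for refutation even on adversarial tuples. Applied directly to pairwise features, which have order $n^2$ variables and arity $\binom k2$, that theorem requires at least $n^k$ equations.

**Even covers.** For $r=1$, the underlying extremal problem was studied by Naor and Verstraëte [10]. For $r=k-1$ it concerns cycles in simplicial complexes. Brown, Erdős and Sós [11] found the exponent $5/2$ for triangulated $2$-spheres by looking for double pyramids, and Newman and Pavelka [12] iterate their argument in higher dimensions. Our upper bound is an analytic form of that argument, using the repeated Cauchy–Schwarz of Babai, Nisan and Szegedy [13]. We know of no earlier matching lower bound for pairs inside longer tuples.

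**Pseudo-expectations.** Consider polynomials in variables that satisfy $z^2=1$. A *pseudo-expectation of level $d$* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2d$, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}P^2\ge0$ whenever $\deg P\le d$. These conditions imply $(\tilde{\mathbb E}P)^2\le\tilde{\mathbb E}P^2$. For fixed $d$ they form a semidefinite program of polynomial size.

## 3 Analogies, Even Covers, and the Number 4/5

Suppose that every pair of skills in a text-piece contributes a hidden sign, and that the answer is the product of these signs. Call a set of tuples an *even cover* if each pair occurs in an even number of them. The answers on an even cover multiply to $+1$, so any one answer can be inferred from the others. This is a simple form of reasoning by analogy.

Take $k=5$ and any $Cn^4$ distinct tuples, with $C$ large. At least $C(C-1)n^4$ ordered pairs of them differ only in the first position. Hence some two values $c,c'$ of that position share at least $C(C-1)n^2$ completions. View each completion as an edge between its two halves. The resulting graph has $2n^2$ vertices, so it contains a cycle of length $O(\log n)$. Prefixing each edge of this cycle with both $c$ and $c'$ gives a short even cover.

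Thus order $n^{4k/5}$ tuples force short analogies. The difficult task is to show that no other construction forces them sooner.

## 4 Mathematical Framework

The positions $1,\dots,k$ of a tuple $x\in[n]^k$ are its *slots*. An *$r$-face* of $x$ is a pair $(A,x_A)$, where $A$ is a set of $r$ slots. A $1$-face is a *vertex*. For a set $S$ of tuples, $v(S)$ is the number of vertices that occur in $S$.

**Definition 1 (Language).** A *language* is a distribution of $(x,y)\in[n]^k\times\{\pm1\}$. Here $x$ lists the skills of a text-piece and $y$ is the answer to its cloze question. A *corpus* consists of $D$ independent samples. A *model* is a logit function $\theta:[n]^k\to\mathbb R$, and its cross-entropy is
$$L(\theta)=\mathbb E\log\big(1+e^{-y\theta(x)}\big).$$

**Definition 2 (Models of order $r$).** A *unit* is a function $\prod_{|A|=r}f_A(x_A)$, with arbitrary tables $f_A$ taking values in $[-1,1]$. For $W\ge1$, let $\mathcal M_r(W)$ be $W$ times the convex hull of the units. Let $\mathrm{opt}_r(W)$ be the least loss in $\mathcal M_r(W)$.

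For example, give each $r$-face one of $M$ types, and let the logit be any function of these types that is bounded by $B$. Expanding over the possible types shows that this model lies in $\mathcal M_r\big(BM^{\binom kr}\big)$.

The class $\mathcal M_r(W)$ has at most $2^{\binom kr n^r}$ extreme points. By the standard Rademacher bound for finite classes, exact empirical minimization over it has expected excess loss $O(W\sqrt{n^r/D})$. This gives the unlimited-computation column of the table.

For an efficient substitute, introduce one $\pm1$ variable for each $r$-face. Let $\chi_x$ be the product of the variables of the faces of $x$, and put $\chi_S=\prod_{x\in S}\chi_x$. For $d\ge\binom kr$, define
$$\mathcal K_d=\{x\mapsto\tilde{\mathbb E}\chi_x:\ \tilde{\mathbb E}\text{ has level }d\}.$$
This set is convex. It contains every unit, as one sees by taking independent signs with means $f_A(x_A)$. Hence $\mathcal M_r(W)\subseteq W\mathcal K_d$.

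**Definition 3 (Parity language, degree).** Fix $\eta\in(0,1/2)$ and a distribution $\nu$ on tuples. The *parity language* assigns independent uniform signs to the variables once and for all. Each example then draws $x\sim\nu$, and its answer is $\chi_x$ flipped with probability $\eta$.

A learner has *degree $d$* if its logit at each tuple is a polynomial of degree at most $d$ in the training answers. The coefficients may depend arbitrarily on $\nu$ and on the training and test tuples.

On the parity language, a constant multiple of one unit has loss equal to the binary entropy of $\eta$. Blind guessing has loss $\log 2$.

## 5 Analysis of Emergence (Uniform Mixing)

Put $e_0=0$ and $e_j=j-\frac12\lfloor\frac{j-1}2\rfloor$ for $j\ge1$. This sequence is increasing, and $e_k\le(3k+2)/4$. Inner products in this section are uniform averages.

**Theorem 4 (Uniform mixing).** Fix $k\ge3$, $W\ge1$ and $\varepsilon\in(0,1)$, and suppose that $D/n^{e_k}\to\infty$. There is a polynomial-time learner such that, for large $n$ and every language with $x$ uniform,
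$$L(\theta)\le\mathrm{opt}_2(W)+\varepsilon$$
with probability at least $1-\varepsilon$.

The learner uses the rare pairs of examples that differ in a single slot to eliminate that slot.

**Lemma 5.** For each $j\ge0$ and $\alpha\in(0,1]$, there are $\alpha'\in(0,1]$ and a polynomial-time algorithm with the following property. The input is $D$ i.i.d. pairs $(x,a)$, where $x$ is uniform in $[n]^j$, $|a|\le1$, and $D/n^{e_j}\to\infty$. The output is a function $\psi:[n]^j\to[-1,1]$.

Let $h(x)=\mathbb E[a\mid x]$. Suppose $\langle h,u\rangle\ge\alpha$ for some product $u$ of $[-1,1]$-valued functions of at most two slots. Then, for large $n$, we have $\langle h,\psi\rangle\ge\alpha'$ with probability at least $\alpha'$.

*Proof.* We induct on $j$. For $j=0$, output the sign of the sample mean.

For $j\ge1$, write $x=(z,c)$ with $c\in[n]$, and write $h_c=h(\cdot,c)$. Split the slots of $z$ into two nearly equal parts, so that functions of $z$ are matrices. Let $\|M\|_\square$ be the largest inner product of $M$ with a rank-one sign matrix. We can write $u(z,c)=u'(z)u''_c(z)$, where $|u'|\le1$ and each $u''_c$ is an outer product of two $[-1,1]$-valued vectors. By Cauchy–Schwarz, every $f$ satisfies
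$$\langle f,u\rangle^2\le\mathbb E_z\big(\mathbb E_c f_cu''_c\big)^2\le\mathbb E_{c,c'}\|f_cf_{c'}\|_\square,\tag{1}$$
with products taken entrywise.

*Estimating products.* Take two batches of independent Poisson sizes with mean $D/4$, and put $p=D/(4n^j)$. In each batch, sum the labels at each tuple and divide by $p$. This gives two independent unbiased estimates $\hat h,\hat h'$ of $h$, with independent entries of variance at most $1/p$.

The matrix $R_{cc'}=\hat h_c\hat h'_{c'}$ has independent entries of variance at most $2/p+1/p^2$. Lemma 11 gives
$$\mathbb E\|R_{cc'}-h_ch_{c'}\|_\square\le3\sqrt{(2/p+1/p^2)\,n^{-\lfloor(j-1)/2\rfloor}}=o(1).$$
So with probability $1-o(1)$, the error averaged over $c,c'$ is $o(1)$.

*Removing structure.* We use an energy argument in the style of Frieze and Kannan [14]. A kernel $G$ acts by $(Gf)(z,c)=\mathbb E_{c'}G_{cc'}(z)f(z,c')$. Put $\tau=\alpha^2/20$. We maintain an operator $B$, initially $I$, together with estimates $R_{cc'}$ of $f_cf_{c'}$, where $f=Bh$.

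The algorithm of Alon and Naor [15] finds, in polynomial time and with high probability, rank-one sign matrices $G_{cc'}$ with $\langle R_{cc'},G_{cc'}\rangle\ge\frac12\|R_{cc'}\|_\square$. If these inner products average at least $2\tau$, replace $B$ by $(I-\tau G)B$ and apply $I-\tau G$ to both indices of $R$. Otherwise stop.

Multiplication by a rank-one sign matrix preserves $\|\cdot\|_\square$. So an update multiplies the average error by at most $(1+\tau)^2$, and the error stays $o(1)$ for any bounded number of updates. At each update, $\langle f,Gf\rangle\ge\tau$ and $\|Gf\|_2\le\|f\|_2\le1$, so $\|f\|_2^2$ drops by at least $\tau^2$. There are therefore at most $\tau^{-2}$ updates, and we abort if this is exceeded.

When the procedure stops, (1) gives $\langle Bh,u\rangle^2\le5\tau$. Thus $K=I-B$ satisfies $\langle Kh,u\rangle\ge\alpha/2$. Its kernel is bounded by $C=(1+\tau)^{\tau^{-2}}$.

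*Eliminating the slot.* Choose $c_0$ uniformly. With probability at least $\alpha/(4C)$, the function $h'=(Kh)_{c_0}/C$ has inner product at least $\alpha/(4C)$ with $u(\cdot,c_0)$. Convert each unused example $((z,c),a)$ into $(z,\,aK_{c_0c}(z)/C)$. The new label has conditional mean $h'(z)$.

Run the algorithm for $j-1$ slots to obtain $\psi'$, and output $\psi(z,c)=\psi'(z)K_{c_0c}(z)/C$. Then $\langle h,\psi\rangle=\langle h',\psi'\rangle$, which completes the induction. ∎

*Proof of Theorem 4.* We use Frank–Wolfe steps. Put $\alpha=\varepsilon/(2W)$ and $\Lambda=2/\alpha'$. Start from $\theta=0$ and maintain $|\theta|\le\Lambda$.

Label fresh examples by $a=y/(1+e^{y\theta(x)})$. Then $h$ is the negative gradient of $L$, and $\langle h,\theta\rangle\le1$. If $L(\theta)>L(\theta^*)+\varepsilon$ for some $\theta^*\in\mathcal M_2(W)$, convexity gives $\langle h,\theta^*-\theta\rangle>\varepsilon$. So one of two cases holds.

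- We have $\langle h,-\theta\rangle\ge\varepsilon/2$. Take $\psi=0$.
- Some unit has $\langle h,u\rangle\ge\alpha$. A bounded number of runs of Lemma 5 then produces $\psi$ with $\langle h,\Lambda\psi\rangle\ge2$, with any desired constant confidence.

In both cases $\langle h,\Lambda\psi-\theta\rangle\ge\varepsilon/2$. The logistic loss has second derivative at most $1/4$, so the step
$$\theta\leftarrow\theta+\frac{\varepsilon}{2\Lambda^2}(\Lambda\psi-\theta)$$
lowers $L$ by at least $\kappa=\varepsilon^2/(8\Lambda^2)$.

Estimate the losses of $\theta$ and of all candidates to accuracy $\kappa/5$ on fresh data. Move if some estimated gain is at least $3\kappa/5$, and otherwise stop. Each move gains at least $\kappa/5$, so the number of rounds is bounded. A union bound over the rounds finishes the proof. ∎

## 6 Emergence with a General Measure on Skill Tuples

A general measure may never produce two tuples that differ in one slot, so a different learner is needed. For $1\le r<k$, define
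$$\gamma(k,r)=\max\ \min\Big\{k_1,\ \frac{k_2}2,\ \dots,\ \frac{k_r}{2^{r-1}},\ \frac{k_{r+1}}{2^{r-1}}\Big\},$$
where the maximum is over positive integers with $k_1+\dots+k_{r+1}=k$. Then
$$\gamma(k,r)\ge\max\Big\{2^{1-r},\ \Big\lfloor\frac{k}{3\cdot2^{r-1}-1}\Big\rfloor\Big\}.$$
In particular, $\gamma(k,2)\ge\lfloor k/5\rfloor$.

**Theorem 6 (A scaling law for every language).** Fix $1\le r<k$, and put $\gamma=\gamma(k,r)$ and $d=2^{r-1}\binom kr$. Let $\theta$ minimize the training loss over $W\mathcal K_d$ to within $1/D$. Then $\theta$ can be computed in polynomial time, and for every language
$$\mathbb E\,L(\theta)\le\mathrm{opt}_r(W)+12\,W\sqrt{\frac{n^{k-\gamma}}D}+\frac1D .$$

**Lemma 7.** Let $m\ge2$, $q\ge1$ and $X=X_1\times\dots\times X_m$. Assume $|X_j|\ge q^{2^{j-1}}$ for $j<m$ and $|X_m|\ge q^{2^{m-2}}$. For $x\in X$, let $\chi_x$ be a product of $m$ monomials, the $j$th of which does not depend on $x_j$, with degrees summing to at most $d/2^{m-2}$.

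If $(Z_x)$ are independent mean-zero variables of total variance $V$, then
$$\mathbb E\sup_{\tilde{\mathbb E}}\sum_xZ_x\,\tilde{\mathbb E}\chi_x\le6\sqrt{|X|\,V/q},$$
where the supremum is over pseudo-expectations of level $d$.

*Proof.* For $m=2$, the number $\tilde{\mathbb E}\chi_x$ is the inner product of a unit vector depending on $x_1$ with a unit vector depending on $x_2$. Grothendieck's inequality bounds the supremum by $2\|Z\|_{\infty\to1}$. Now apply Lemma 11, using $\max(|X_1|,|X_2|)\le|X|/q$.

For $m>2$, write $x=(c,z)$ with $c\in X_1$, and put $N=|X|/|X_1|$. Define
$$P_z=\sum_cZ_{cz}\chi_{cz},\qquad \omega_z^2=\sum_c\mathrm{Var}\,Z_{cz},\qquad \Omega=\sum_z\omega_z\le\sqrt{NV}.$$
Discard every $z$ with $\omega_z=0$. Cauchy–Schwarz gives
$$\Big(\sum_z\tilde{\mathbb E}P_z\Big)^2\le\Omega\sum_z\frac{\tilde{\mathbb E}P_z^2}{\omega_z}
=\Omega\Big(\sum_{c,z}\frac{Z_{cz}^2}{\omega_z}+\sum_{c\ne c'}\sum_z\frac{Z_{cz}Z_{c'z}}{\omega_z}\,\tilde{\mathbb E}[\chi_{cz}\chi_{c'z}]\Big).$$
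The first sum in the parentheses has mean $\Omega$.

Fix $c\ne c'$. The coefficients $Z_{cz}Z_{c'z}/\omega_z$ are independent and have mean zero. Their total variances $V_{cc'}$ satisfy $\sum_{c\ne c'}V_{cc'}\le V$. In $\chi_{cz}\chi_{c'z}$ the first monomial cancels, and the degrees at most double. The induction hypothesis therefore applies with $m-1$ and $q^2$. The expected square of the supremum is at most
$$\Omega\Big(\Omega+\frac6q\sum_{c\ne c'}\sqrt{NV_{cc'}}\Big)\le NV\Big(1+\frac{6|X_1|}q\Big)\le\frac{7|X|V}q .$$
Jensen's inequality completes the induction. ∎

*Proof of Theorem 6.* The minimization is a convex program over a bounded spectrahedron of polynomial size. The identity moment matrix is an interior point, so the ellipsoid method applies.

Divide the slots into $r+1$ groups whose sizes attain $\gamma$. Every $r$-face misses some group, so Lemma 7 applies with $m=r+1$ and $q=n^\gamma$.

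Give the training examples independent random signs, and let $Z_x$ be the sum of the signs at $x$. Conditional on the tuples, $V=D$. Hence the Rademacher complexity of $W\mathcal K_d$ is at most $6W\sqrt{n^{k-\gamma}/D}$.

The loss is $1$-Lipschitz. By symmetrization and contraction, the expected supremum of test loss minus training loss is at most twice this complexity. Comparing $\theta$ with the best model in $\mathcal M_r(W)$ gives the claim. ∎

### 6.1 The exponent 4k/5 is optimal for sum of squares and low degree

Given a set $F$ of tuples, call a vertex *marked* if it belongs to an $r$-face that occurs in an odd number of tuples of $F$. The degree of $\chi_F$ is at least $1/r$ times the number of marked vertices.

A nonempty set of tuples that covers every $j$-face evenly has at least $2^{j+1}$ members. For $j=0$ its size is even. For $j\ge1$, some slot takes two values, and induction applies to the tuples with each value once that slot is deleted. Consequently each unmarked vertex of $F$ lies in at least $2^r$ tuples, and
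$$\#\{\text{marked vertices}\}\ge v(F)-\frac k{2^r}|F|.\tag{2}$$

**Key hurdle.** For $r=2$ we need $k/5$ in place of $k/4$, and in general this is false. When $k$ is odd, the construction of Section 3 with a one-slot prefix gives even covers with $v(F)>(k-1)|F|/4$. Those covers, however, contain tuples that nearly coincide. The next theorem shows that every counterexample has an overcrowded subset. A measure on tuples can be chosen to avoid all small subsets of this kind.

**Theorem 8 (Isoperimetric inequality).** Let $r=2$ and $k\ge3$. Suppose that every nonempty $S\subseteq F$ satisfies $v(S)\ge k+\frac k5(|S|-1)$. Then
$$\#\{\text{marked vertices}\}\ge v(F)-\frac k5|F|.$$

The proof is in Appendix B.

**Theorem 9 (Lower bounds).** Fix $1\le r<k$ and $\varepsilon\in(0,1)$. Let $c=k/5$ if $r=2$, and let $c=k/2^r$ otherwise. For large $n$ there is a set $H$ of at least $\frac12n^{k-c-2\varepsilon}$ tuples such that the following hold for $\binom kr\le d\le n^{\varepsilon/(3k)}$.

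(a) Every function $H\to[-1,1]$ is the restriction of a member of $\mathcal K_d$. In particular, if the corpus lies in $H$, a minimizer of the training loss over $W\mathcal K_d$ can take arbitrary values in $[-W,W]$ on the unseen tuples of $H$.

(b) On the parity language with $\nu$ uniform on $H$, every learner of degree $d$ has expected loss at least $(1-D/|H|)\log2$.

(c) On the parity language with $\nu$ uniform on $[n]^k$ and $D\le n^{k-k/2^r-2\varepsilon}$, every learner of degree $d$ has expected loss at least $(1-o(1))\log2$.

*Proof.* Put $t=n^{\varepsilon/(2k)}$. Call a set $S$ *crowded* if $2\le|S|\le t$ and $v(S)<k+(c+\varepsilon)(|S|-1)$. Keep each tuple independently with probability $p=n^{-c-2\varepsilon}$.

We count the crowded sets of size $f$ through a fixed tuple $x$. There are at most $e^kn^{(c+\varepsilon)(f-1)}$ choices for the new vertices. Each slot has at most $f$ vertices, so there are then at most $f^{k(f-1)}$ choices for the other tuples. The probability that $x$ lies in a crowded set whose other members are all kept is thus at most
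$$e^k\sum_{2\le f\le t}\big(f^kn^{-\varepsilon}\big)^{f-1}=o(1).\tag{3}$$
Delete every kept tuple that lies in such a set. Some outcome leaves a set $H$ of the stated size with no crowded subset. By Theorem 8 or (2), each nonempty $S\subseteq H$ with $|S|\le t$ satisfies
$$\deg\chi_S\ge\frac{v(S)-c|S|}r\ge\frac{\varepsilon|S|}r.\tag{4}$$

(a) We use the construction of Grigoriev [16] and Schoenebeck [17]. By convexity it suffices to realize each $\sigma:H\to\{\pm1\}$. For a monomial $m$ of degree at most $2d$, set
$$\tilde{\mathbb E}m=\prod_{x\in S}\sigma_x\quad\text{if } m=\chi_S\text{ for some } S\subseteq H \text{ with } |S|\le t/2,$$
and set $\tilde{\mathbb E}m=0$ otherwise. By (4), such an $S$ is unique and has $|S|\le2dr/\varepsilon\le t/4$.

On monomials of degree at most $d$, the relation $\tilde{\mathbb E}[mm']\ne0$ is therefore an equivalence relation, and the signs multiply consistently. The moment matrix is block diagonal, with positive semidefinite blocks of rank one. So $\tilde{\mathbb E}$ has level $d$, and $\tilde{\mathbb E}\chi_x=\sigma_x$ on $H$.

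(b) The test tuple $x$ is unseen with probability at least $1-D/|H|$. Condition on this event and on all the tuples. The product of $y$ with at most $d$ training answers is $\chi_S$ times independent noise, where $x\in S\subseteq H$ and $|S|\le d+1$. By (4), this product has mean zero. Hence $\mathbb E[y\theta(x)]=0$. Now use $\log(1+e^{-s})\ge\log2-s/2$.

(c) Take $c=k/2^r$ in the definition of a crowded set. Any $f-1$ given distinct tuples all occur in the corpus with probability at most $(D/n^k)^{f-1}$, so (3) still holds. With probability $1-o(1)$, the test tuple is unseen and forms no crowded set with training tuples. By (2), every nonempty $S$ with $\chi_S=1$ and $|S|\le t$ is crowded. Conclude as in (b). ∎

**Corollary 10.** Let $r=2$, let $5\mid k$, and fix $W$. A constant level of the sum-of-squares hierarchy attains expected loss $\mathrm{opt}_2(W)+o(1)$ on every language once $D/n^{4k/5}\to\infty$. If $D\le n^{4k/5-\Omega(1)}$, there is a distribution of tuples on which levels $n^{o(1)}$ and learners of degree $n^{o(1)}$ fail in the sense of Theorem 9.

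## 7 Takeaways about Skill Emergence

**1. Competence on tuples does not need independence.** Suppose the true logit lies in $\mathcal M_r(W)$. Then Theorem 6 bounds the expected excess entropy of the learned model by some $\xi=O(W\sqrt{n^{k-\gamma}/D})$. Fix any $k'\le k$ slots. By Markov's inequality, all but $\sqrt\xi$ of the measure of $k'$-tuples has expected conditional excess entropy at most $\sqrt\xi$.

**2. Each cluster has its own guarantee.** The analysis in [1] gives no rate within a cluster such as mathematics or code. A cluster is itself a language. If it can be identified in the corpus, Theorem 6 applies to a model trained on its examples, however its skills are correlated.

**3. Rare, nearly identical examples can matter a great deal.** Let $k\ge11$ and take a uniform corpus of size $n^b$ with $e_k<b<4k/5$. Theorem 4 learns pairwise features from it. Yet by (3) and (4), deleting a vanishing fraction of the corpus removes every short even cover. A constant-level relaxation can then fit arbitrary answers on all the remaining tuples. In this range, efficient learning succeeds although uniform convergence fails for every constant level of the hierarchy.

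## 8 Conclusions

Efficient generalization to unseen combinations is possible without random mixing. For pairwise features and $5\mid k$, the sum-of-squares threshold over all distributions is $n^{4k/5+o(1)}$.

Several questions remain. For fixed $r\ge3$, our two bounds on the saving $\gamma$ differ by a factor of at most $3/2$ as $k\to\infty$. Our learners are given the skill tuples and are not gradient-trained transformers. Finally, the lower bounds use expansion, which does not by itself imply hardness for all algorithms [18, 19].

## Appendix A: A Lemma about Random Matrices

Write $\|Z\|_{\infty\to1}=\max a^\top Zb$, with the maximum over sign vectors $a,b$. The following estimate is standard; see [20].

**Lemma 11.** If an $n_1\times n_2$ matrix $Z$ has independent mean-zero entries of total variance $V$, then $\mathbb E\|Z\|_{\infty\to1}\le3\sqrt{\max(n_1,n_2)\,V}$.

*Proof.* The norm equals $\max_b\sum_i|Z_i\cdot b|$, where the $Z_i$ are the rows. For each $b$, this sum has mean at most $\sqrt{n_1V}$. Let $\epsilon_i$ be independent random signs. Symmetrization and contraction bound the expected largest deviation above the mean by
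$$2\,\mathbb E\max_b\sum_i\epsilon_i\,Z_i\cdot b=2\sum_j\mathbb E\Big|\sum_i\epsilon_iZ_{ij}\Big|\le2\sqrt{n_2V}.\qquad∎$$

## Appendix B: Proof of the Isoperimetric Inequality

Call the tuples of $F$ *points*. The *block* of a vertex is the set of points that contain it. We count blocks with multiplicity, one for each vertex, and give each block weight $w_\beta=5/k$. The blocks of one slot partition $F$, and each point lies in blocks of total weight $5$.

A block is marked if its vertex is marked. An unmarked block meets every block, including itself, in an even number of points. Define
$$g(S)=w(\text{blocks meeting }S)-|S|.$$
The hypothesis of Theorem 8 says that $g(S)\ge4$ for every nonempty $S$. We must prove that $g(F)\le w(\text{marked blocks})$. Double counting gives
$$4g(S)=|S|+\sum_{\beta\cap S\ne\emptyset}w_\beta\,\big(4-|\beta\cap S|\big).\tag{5}$$

A block with at least six points has $|\beta|-4\ge|\beta|/3$. By (5), it would essentially suffice for the average point to lie in such blocks of total weight $3$. This can fail along long chains of four-point blocks, so we first shorten those chains.

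### B.1 Ladders

Pless and Sloane [21] proved that a binary self-orthogonal code generated by words of weight four is a direct sum of codes $d_{2m}$, $e_7$ and $e_8$. Here $d_{2m}$ consists of the even unions of $m$ disjoint pairs. The codes $e_7$ and $e_8$ have lengths $7$ and $8$, and dual distances $3$ and $4$. We use the classification in the following form.

**Fact.** Consider a family of four-point sets with pairwise even intersections that is connected under intersection. Its union $\Sigma$ is of one of two types.

- *Ladder.* The set $\Sigma$ is partitioned into $m\ge2$ pairs, called *rungs*, and each member of the family is a union of two rungs.
- *Exceptional.* We have $|\Sigma|\le8$, and any set meeting every member evenly has either no points or at least three points in $\Sigma$.

In a ladder, a set that meets every member evenly meets all rungs with the same parity. So either it meets $\Sigma$ in a union of rungs, or it has exactly one point in each rung. In the second case we say that it *splits* the ladder.

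Apply the Fact to the components of the unmarked four-point blocks. Call a component $A$ *thin* if it is a ladder with $m\ge3$ rungs whose splitting blocks have total weight $2t<4$.

If one block of a slot splits $A$, then exactly two blocks of that slot meet $A$, and they are complementary in $A$. Thus each point of $A$ lies in splitting blocks of weight $t$. A rung has $g=3+t$, so $\delta_A:=t-1\ge0$.

Let $\sigma$ be the weight of the nonsplitting blocks that contain an odd number of rungs. Every other nonsplitting block that meets $A$ contains at least two rungs. Hence
$$g(A)\le2t+\sigma+\frac{m(5-t)-\sigma}2-2m,$$
which rearranges to
$$\sigma\ge2g(A)-4+(m-4)\delta_A.\tag{6}$$

### B.2 Folding

In each thin ladder $A$, choose $j$ rungs $\{p_i,q_i\}$, where $j$ is the largest odd number that is at most $m$. Replace them by a single rung $\{a,a'\}$, and put $\ell_A=j-1\ge2$. Call the new point set $F^*$.

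The *image* $\beta^*$ of a block $\beta$ contains $a$ if $\beta$ contains an odd number of the $p_i$. It contains $a'$ if $\beta$ contains an odd number of the $q_i$. All other points are unchanged.

- A splitting block gets exactly one of $a,a'$, and it loses $\ell_A$ points. Complementary splitting blocks get different points.
- A nonsplitting block gets both of $a,a'$ or neither, and it loses a multiple of four points.

Folding preserves the parity of every intersection. This is immediate if either block is nonsplitting. Two splitting blocks agree on an odd number of the $j$ rungs exactly when they get the same new point.

If $m$ is odd, then $A$ becomes two points $a,a'$, which we call *mates*. A block is *bare at $a$* if its image contains $a$ but not $a'$. Such blocks have total weight $t$.

If $m$ is even, then $A$ becomes a four-point set with two natural rungs, which we call a *folded square*. It is the image of any unmarked four-point block through the rung that was not folded.

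For $x\in F^*$, let $\lambda(x)$ be the weight of the blocks whose images contain $x$. Let $\Delta(x,y)$ be the weight of the blocks whose images contain exactly one of $x,y$.

If $x$ is not in a folded square, define its *body* $\bar x$ to be the odd ladder it came from, or $\{x\}$ if there is no such ladder. Then
$$\lambda(x)\ge2g(\bar x)-3\ge5.\tag{7}$$
For an original point this is an equality. For a mate it follows from (6), since $\lambda(x)=\sigma+t$ and $m\ge3$. If $x$ and $y$ have different bodies, then
$$g(\bar x\cup\bar y)\le g(\bar x)+g(\bar y)-\frac{\lambda(x)+\lambda(y)-\Delta(x,y)}2\le3+\frac{\Delta(x,y)}2.\tag{8}$$

In a folded square, each natural rung has $\Delta=2t$. Every other pair in it has $\Delta\ge\sigma\ge4$, by (6).

**Lemma 12.** No unmarked block has a two-point image.

*Proof.* Such an image $\{x,y\}$ would meet all images evenly, so $\Delta(x,y)=0$. It would also lie inside one folded square or avoid all folded squares. The first possibility contradicts the values just computed. In the second, mates have $\Delta=2t>0$, and points with different bodies have $\Delta\ge2$ by (8). ∎

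**Lemma 13.** Suppose a nonempty set $\Sigma\subseteq F^*$ contains every folded square that it meets. Then
$$\varphi(\Sigma):=|\Sigma|+\sum_{\beta^*\cap\Sigma\ne\emptyset}w_\beta\,\big(4-|\beta^*\cap\Sigma|\big)\ge16.$$

*Proof.* First add all missing mates to $\Sigma$. By (6), adding the missing mate from a ladder $A$ raises $\varphi$ by at most
$$1-\sigma+3t\le(7-m)\delta_A\le2\ell_A\delta_A.$$

Next unfold each thin ladder represented in the set. Unfolding $A$ adds $2\ell_A$ points and lowers $4-|\beta^*\cap\Sigma|$ by $\ell_A$ for each splitting block. The net change from these is $-2\ell_A\delta_A$. A nonsplitting block gains a multiple of four points, so its term cannot increase, even if the block did not meet the set before.

We end with a nonempty $S\subseteq F$ that satisfies $4g(S)\le\varphi(\Sigma)$, by (5). ∎

### B.3 Counting large blocks

Let $|\beta|'$ be $|\beta|$ minus the sum of $\ell_A$ over the thin ladders that $\beta$ splits. This number is positive, and it exceeds $|\beta^*|$ by a nonnegative multiple of four. Call $\beta$ *small* if it is unmarked and $|\beta|'=|\beta^*|=4$. Call every other block *large*.

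An unmarked large block has $|\beta|'-4\ge|\beta^*|/3$. This is clear if $|\beta|'\ge|\beta^*|+4$. Otherwise $|\beta|'=|\beta^*|\ge6$, by parity and Lemma 12. A marked block trivially has $|\beta|'-4\ge|\beta^*|/3-4$.

Put
$$M(\Sigma)=\sum_{\beta\text{ large}}w_\beta\,|\beta^*\cap\Sigma|.$$
Since $|F|=|F^*|+2\sum_A\ell_A$, equation (5) gives
$$4g(F)\le|F^*|-2\sum_A\ell_A\delta_A-\tfrac13M(F^*)+4\,w(\text{marked blocks}).\tag{9}$$

For a mate $a$, let $\delta(a)$ be the value $\delta_A$ of its ladder. Put $\delta(x)=0$ at all other points.

**Lemma 14.** Each component $\Sigma$ of the images of the small blocks satisfies
$$M(\Sigma)\ge3|\Sigma|-4\sum_{x\in\Sigma}\delta(x).$$

*Proof.* Every image meets every small image evenly, so the Fact applies. Folded squares are small images, so Lemma 13 also applies. A small image that meets $\Sigma$ lies inside $\Sigma$.

*Exceptional components.* Every image that meets $\Sigma$ does so in at least three points. By Lemma 13, those meeting it in exactly three points have weight at least $16-|\Sigma|\ge8$. They are large, so $M(\Sigma)\ge24\ge3|\Sigma|$.

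*Ladders.* Suppose $\Sigma$ has $m$ rungs. Let the images that split it have weight $2s$, and let those that meet it in exactly one rung have weight $\rho$. Both kinds are large. Lemma 13 gives $2m+2\rho+2s(4-m)\ge16$. Therefore
$$M(\Sigma)\ge2\rho+2sm\ge6m+4(s-2)(m-2).$$
This suffices if $m=2$ or $s\ge2$.

Assume from now on that $m\ge3$ and $s<2$. Then every rung of $\Sigma$ has $\Delta=2s<4$.

Call the image of a small block with $|\beta|=4$ a *square*. A square is either a folded square or an unchanged block from a component that was not thin. Distinct squares in $\Sigma$ are disjoint. Indeed, folded squares are disjoint from all other squares. Two intersecting unchanged squares would belong to one original component, contained in $\Sigma$. That component would be a ladder with at least three rungs and splitting weight $2s<4$, so it would have been thin.

Call the remaining small blocks *long*. Each long block splits some thin ladder. In a folded square, the rungs of $\Sigma$ must be the natural rungs, because the other pairs have $\Delta\ge4$. A small image in $\Sigma$ is a union of rungs, so it cannot split an even thin ladder. Hence each long block in $\Sigma$ is bare at some mate. Charge its weight to the rung of one such mate. This rung lies in no square.

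*Claim: a rung $\{x,y\}$ receives charge at most $1+\delta(x)+\delta(y)$.*

The blocks bare at a mate $a$ have weight $1+\delta(a)$, and a rung of the form $\{a,a'\}$ receives nothing. It remains to consider a rung $\{a,c\}$ whose points come from different odd ladders. We show that every small block bare at $c$ is also bare at $a$.

Otherwise its image is $\{a,c,a',y\}$, where $\{a',y\}$ is a rung of $\Sigma$ and $y$ is not the mate of $c$. The point $y$ lies in no square, because $a'$ lies in none. So $y$ has a body, distinct from $\bar a$ and $\bar c$. By parity, every image that contains $y$ also meets $\{a,a',c\}$. Now (7) and (8) give
$$g(\bar a\cup\bar c\cup\bar y)\le g(\bar a\cup\bar c)+g(\bar y)-\lambda(y)\le(3+s)+\big(3-g(\bar y)\big)<4.$$
This contradicts the hypothesis and proves the claim.

Finally, count the weighted incidences of $\Sigma$ with the images of the large and long blocks together.

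- For a square $Q$, Lemma 13 shows that the images meeting $Q$ in two points have weight at least $6$. None of them is a square. So $Q$ contributes at least $12=3|Q|$.
- A rung outside the squares contributes at least $10=3\cdot2+4$, by (7).

The long blocks account for exactly four times the total charge. Subtracting this amount and using the claim proves the lemma. ∎

*Proof of Theorem 8.* A point of $F^*$ that lies in no small image has $M(\{x\})=\lambda(x)\ge5$. Each odd thin ladder gives two mates, so Lemma 14 yields
$$M(F^*)\ge3|F^*|-8\sum_A\delta_A.$$
Substitute this into (9), and use $\ell_A\ge2$ and $\delta_A\ge0$:
$$4g(F)\le\Big(\frac83-4\Big)\sum_A\delta_A+4\,w(\text{marked blocks})\le4\,w(\text{marked blocks}).$$
Multiplying by $k/20$ gives $v(F)-\frac k5|F|\le\#\{\text{marked vertices}\}$. ∎
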